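\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Ren}{\mathrm{D}_2}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{When Preventing Reconstruction Is Statistically Free: Private Synthetic Data for Every Bounded Function Class}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How much accuracy must a learner give up to keep its training records from being reconstructed? We bound this cost for every uniformly bounded function class on a countable domain. Suppose $n$ records are drawn independently from a population whose order-two R\'enyi divergence from a public distribution is at most a known value $K$. We construct an $\epsilon$-differentially private synthetic dataset whose expected error on the class is at most an absolute constant times the worst-case Rademacher complexity at sample size $n\min\{1,\epsilon/(1+K)\}$. On a finite domain one can always take $K$ to be the logarithm of the domain size, which extends the recently established square-root rate for pure private query release from finite workloads to arbitrary bounded classes. As a consequence, against informed adversaries whose prior chance of reconstruction is at most $e^{-k}$, the success probability can be held to $e^{-k/2}$ while keeping the uniform convergence guarantee, up to a constant, with $O(1+K/k)$ times more data. The cost is therefore a constant factor when $K=O(k)$. Two lower bounds delimit this statement. Some problems have unbounded overhead when $k$ and $K/k$ both grow, and learners that do not rely on uniform convergence can incur overhead $\Omega(K)$ even when $k$ is exponential in $K$. Our mechanism is not computationally efficient.
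\end{abstract}

\begin{IEEEkeywords}
reconstruction attacks, differential privacy, synthetic data, Rademacher complexity
\end{IEEEkeywords}

\section{Introduction}

A trained model can give away entire training records. Balle, Cherubin and Hayes \cite{BCH} showed this for an \emph{informed adversary}, who knows every record but one, against both generalized linear models and neural networks. They also observed that differential privacy (DP) \cite{DMNS} stopped their attack at values of $\epsilon$ large enough to leave accuracy almost unchanged. Their theory accounts for the protection: if the adversary's chance of success is $e^{-k}$ before the release, then it is at most $e^{\epsilon-k}$ afterwards.

The unchanged accuracy is harder to account for. It might reflect a general principle, or it might be a feature of a few small benchmarks. There are reasons to suspect the latter. Some tasks force every accurate learner to memorize its data \cite{BBFST}, to reveal membership \cite{Attias}, or to permit reconstruction \cite{LeviDagan}.

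General tools for private learning do not settle the matter. For records of $d$ bits the guarantee above is vacuous once $\epsilon\ge d\log 2$, so we need non-private accuracy with $\epsilon$ a fraction of $d$. The small-database mechanism \cite{BLR,Roth} applies to general classes, but at this budget it turns an error of $n^{-1/2}$ into $n^{-1/3}$. The square-root rate conjectured in \cite{NU} and proved in \cite{Fitz} depends on the logarithm of the number of functions in the class, which can far exceed its statistical complexity. Other results rely on Euclidean geometry or convexity \cite{Nikolov,Ghazi}.

This work proves a general principle. Let $K$ bound the order-two R\'enyi divergence of the population from some public distribution. Then, as far as worst-case uniform convergence is concerned, a record protected by $\epsilon$-DP is worth $\min\{1,\epsilon/(1+K)\}$ unprotected records, up to an absolute constant in the error. This holds for every bounded function class on a countable domain. The cost of preventing reconstruction is thus controlled by a ratio: what the public does not know about the population, $K$, over what the adversary does not know about the individual, $k$.

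\subsection{Overview of Contributions and Paper Outline}

Section~\ref{sec:setting} fixes the threat model and the measure of accuracy.

Our main contribution is the synthetic data mechanism of Section~\ref{sec:main} (Theorem~\ref{thm:main}). It uses two ideas. The first is to apply the exponential mechanism repeatedly, each time correcting the records that the previous round got wrong. The errors and the privacy costs of these rounds both form geometric series. The second is a compression argument showing that, with high probability, \emph{every} small subset of a sample can be imitated by draws from the public distribution. This removes all dependence on the size of the domain.

Section~\ref{sec:learning} draws the consequences for reconstruction. Every bounded loss class, convex or not, has a reconstruction robust learner whose excess risk is $O(\sqrt{1+K/k})$ times its worst-case Rademacher complexity. On a finite domain $\cZ$ with $k=\Omega(\log|\cZ|)$, robust synthetic data is within a constant factor of the unconstrained minimax error, class by class.

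Section~\ref{sec:limits} shows that neither the condition $K=O(k)$ nor the reliance on uniform convergence can be dropped from a general guarantee. We do not determine the exact overhead when $K$ is much larger than $k$. For $K\le ke^{k/2}$, our bounds on its worst case are of order $\sqrt{K/k}$ from below and $K/k$ from above.

\section{Learning Against Informed Adversaries}
\label{sec:setting}

Records lie in a countable domain $\cZ$, and a dataset is a tuple $D\in\cZ^n$. For a tuple $x$ we write $x_S$ for its restriction to the positions in $S$, and $\bar x$ and $\bar x_S$ for the corresponding empirical distributions. Hamming distance is denoted by $d_H$, and logarithms are natural. Table~\ref{tab:notation} collects the main symbols.

\begin{table}[t]
\centering
\caption{Main symbols}
\label{tab:notation}
\begin{tabular}{clcl}
\toprule
\multicolumn{2}{c}{\textbf{Accuracy}} & \multicolumn{2}{c}{\textbf{Protection}}\\
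\midrule
$P$ & Population & $\pi$ & Adversary's prior\\
$\nu$ & Public distribution & $\ell,\eta$ & Error and threshold\\
$K$ & Bound on $\Ren(P\|\nu)$ & $e^{-k}$ & Bound on the baseline\\
$\Rad_s$ & Rademacher complexity & $\epsilon$ & Privacy budget\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Threat Model}

We use the model of \cite{BCH}. All records but one are fixed and known to the adversary. The remaining record $Z$, which may occupy any position, is drawn from a prior $\pi$. An attack $R$ sees the output $\theta$ of a mechanism $M$, and succeeds if $\ell(Z,R(\theta))\le\eta$. The mechanism is $(\eta,\gamma)$-\emph{reconstruction robust} (ReRo) for $\pi$ and $\ell$ if every attack succeeds with probability at most $\gamma$, whatever the fixed records are. Without the output, the best success probability is the baseline
\[
\kappa_{\pi,\ell}(\eta)=\sup_{z_0}\Pr_{Z\sim\pi}[\ell(Z,z_0)\le\eta].
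\]
A developer rarely knows $\pi$ or $\ell$, so we ask for protection against all choices with a small baseline.

\begin{definition}
Let $k\ge1$. A mechanism is \emph{$k$-robust} if it is $(\eta,e^{-k/2})$-ReRo for all $\pi$, $\ell$ and $\eta$ with $\kappa_{\pi,\ell}(\eta)\le e^{-k}$.
\end{definition}

Recall that $M$ is $\epsilon$-DP if $\Pr[M(D)\in E]\le e^\epsilon\,\Pr[M(D')\in E]$ for every event $E$ whenever $d_H(D,D')=1$. It is shown in \cite{BCH} that such a mechanism is $(\eta,e^\epsilon\kappa_{\pi,\ell}(\eta))$-ReRo. Hence
\begin{equation}\label{eq:dp2rero}
\text{every $(k/2)$-DP mechanism is $k$-robust.}
\end{equation}

\subsection{Accuracy and Public Knowledge}

\paragraph{Function class}
Let $\cF$ be a nonempty, uniformly bounded class of real functions on $\cZ$, such as the losses of all models in some family. For a finite signed measure $\mu$ define the seminorm $\norm{\mu}=\sup_{f\in\cF}|\mu(f)|$. The worst-case Rademacher complexity of $\cF$ is
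\[
\Rad_s=\sup_{x\in\cZ^s}\E\Big\|\frac1s\sum_{i=1}^s\sigma_i\delta_{x_i}\Big\|,
\]
where the $\sigma_i$ are independent uniform signs. The empirical distribution of $s$ records from any population has expected error at most $2\Rad_s$. This is our benchmark.

\paragraph{Public distribution}
The developer has a distribution $\nu$ that does not depend on the dataset, and a number $K\ge0$. We promise accuracy for all populations $P$ with
\[
\Ren(P\|\nu)=\log\sum_z\frac{P(z)^2}{\nu(z)}\le K.
\]
One may think of $\nu$ as a pre-trained generative model. If $\cZ$ is finite, the uniform $\nu$ with $K=\log|\cZ|$ covers every population. Privacy will never depend on this assumption.

\subsection{Further Related Work}

Large budgets were proposed as a defense against reconstruction in the local model by Bhowmick et al.\ \cite{Bhowmick}. The bounds of \cite{BCH} were sharpened for DP-SGD in \cite{HMB}. Cairney-Leeming, Bombari and Mondelli \cite{CBM} locate the budget at which reconstruction from private linear regression becomes possible. Our concern is the accuracy that arbitrary classes can attain below such a threshold.

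Two special cases follow from earlier results. For binary classification on a finite domain, the generic learner of \cite{KLNRS} and Sauer's lemma give the non-private agnostic rate when $\epsilon=\Omega(\log|\cZ|)$. For Euclidean convex empirical risk minimization, Ghazi et al.\ \cite{Ghazi} replace the dimension by $\log|\cZ|$ under approximate DP, with additional logarithmic factors.

Public information has been used for releasing finite or VC classes of queries. It may be a sample from the population \cite{Bassily}, or come from a distribution with a bounded density ratio \cite{HRS,Liu}. We allow arbitrary bounded classes and obtain their Rademacher rate under pure DP.

\section{A General Synthetic Data Mechanism}
\label{sec:main}

\begin{theorem}[Synthetic data at the Rademacher rate]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\cF$ be a uniformly bounded class on a countable domain $\cZ$. Let $\nu$ be a distribution on $\cZ$, let $K\ge0$ and $\epsilon>0$, and let $m,n$ be integers with
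\[
1\le m\le n\cdot\min\Big\{1,\frac{\epsilon}{1+K}\Big\}.
\]
Then there is an $\epsilon$-DP mechanism that maps $D\in\cZ^n$ to a dataset $Y$ of at most $m$ records, such that:
\begin{enumerate}
\item[(a)] If $\Ren(P\|\nu)\le K$ and $D\sim P^n$, then
\[
\E\norm{\bar Y-P}\le C\,\Rad_m .
\]
\item[(b)] If $\cZ$ is finite, $\nu$ is uniform and $K=\log|\cZ|$, then $\E\norm{\bar Y-\bar D}\le C\,\Rad_m$ for every fixed $D$.
\end{enumerate}
\end{theorem}

All proofs are in the appendix. To compare with known results, take a finite domain and $\epsilon\le\log|\cZ|$. For a finite class with values in $[-1,1]$, part (b) gives error
\[
O\Big(\sqrt{\log(2|\cF|)\log|\cZ|/(\epsilon n)}\Big).
\]
This is the rate conjectured by Nikolov and Ullman \cite{NU}, proved by Fitzsimons \cite{Fitz}, and attained in time polynomial in $|\cZ|$, $|\cF|$ and $n$ by Zou \cite{Zou}. For means of vectors in a Euclidean unit ball, part (b) gives the rate of Nikolov \cite{Nikolov}. For a class of VC dimension $v\ge1$ it gives
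\[
O\Big(\sqrt{v\log|\cZ|/(\epsilon n)}\Big).
\]
Since $\log|\cF|$ can be of order $v\log|\cZ|$, this saves up to a factor $\log|\cZ|$ in sample size over \cite{Fitz,Zou}. That is the factor needed to reach the non-private rate at $\epsilon=\Theta(\log|\cZ|)$.

\subsection{General Strategy}

Suppose first that $\cZ$ is finite. Some tuple of $m$ records approximates $\bar D$ to within $2\Rad_m$, and there are $e^{mK}$ such tuples. Score a tuple by the number of records of $D$ that would have to change for the tuple to be a good approximation. The exponential mechanism finds a tuple with score $O(mK/\epsilon)$. In our regime this is a constant fraction of $n$, say $n/4$, so the tuple may have constant error.

However, the error has a special form. Up to $O(\Rad_m)$, it consists of adding $n/4$ records and removing $n/4$ others. Estimating it is a smaller instance of the original problem, so we can repeat.

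In round $j$ the discrepancy involves a fraction $4^{-j}$ of the dataset, and we approximate it with about $8^{-j}m$ points. The error of the round, in units of $\Rad_m$, and its privacy cost, in units of $mK/n$, are respectively of order
\[
4^{-j}\cdot 8^{j/2}=2^{-j/2}
\qquad\text{and}\qquad
8^{-j}/4^{-j}=2^{-j}.
\]
Both are summable. The first estimate holds for every class, by the following standard facts.

\begin{lemma}\label{lem:basic}
Let $1\le s\le m$ and $\Lambda=2\sqrt m\,\Rad_m$.
\begin{enumerate}
\item[(a)] $\Rad_s\le\Lambda/\sqrt s$. In particular, $\norm{Q}\le\Lambda$ for every distribution $Q$.
\item[(b)] If $X\sim Q^s$, then $\E\norm{\bar X-Q}\le2\Rad_s$.
\item[(c)] If $x$ has length at least $s$ and $S$ is a uniformly random set of $s$ positions, then $\E\norm{\bar x_S-\bar x}\le2\Rad_s$.
\end{enumerate}
\end{lemma}

\subsection{Imitating Subsamples with Public Data}

On a general domain we draw candidate corrections from $\nu$. A fresh sample of $s$ records from $P$ can be imitated in this way with probability $e^{-O(1+sK)}$. But the records that need correcting are not fresh. They are determined by earlier rounds, and may be the least typical ones in the dataset. We therefore need a statement about all subsets at once.

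Fix $m\le n$, let $\Lambda$ be as in Lemma~\ref{lem:basic}, and put
\[
L(s)=s\big(K+15\log(en/s)\big).
\]

\begin{definition}\label{def:good}
A dataset $x\in\cZ^n$ is \emph{imitable} if for every power of two $s\le m$ and every set $S$ of $s$ positions,
\[
\nu^s\big\{y\in\cZ^s:\norm{\bar y-\bar x_S}\le20\Lambda/\sqrt s\big\}\ge e^{-L(s)}.
\]
The set of imitable datasets is denoted by $\cG$.
\end{definition}

\begin{lemma}[Imitation lemma]\label{lem:imitate}
If $\Ren(P\|\nu)\le K$ and $D\sim P^n$, then $\Pr[D\notin\cG]\le1/n$.
\end{lemma}

The set $\cG$ does not depend on $P$, so the mechanism can use it. It is nonempty for $n\ge2$, by the lemma with $P=\nu$. Note that the number of subsets enters only through the probability $e^{-L(s)}$. The radius $20\Lambda/\sqrt s$ has no logarithmic factor.

\subsection{The Mechanism}

Algorithm~\ref{alg:main} handles the case where $m$ is a power of $16$ and divides $n$. The general case reduces to it by subsampling.

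\begin{algorithm}
\caption{Iterated correction. Here $m=16^T$ and $n=bm$ for integers $T,b\ge1$.}
\label{alg:main}
\begin{algorithmic}[1]
\State $\mu_0\gets\bar x$ for a fixed, public $x\in\cG$;\quad $a_0\gets0$
\For{$j=0,\dots,T-1$}
\State $s_j\gets8^{-j}m$;\quad $\epsilon_j\gets6\cdot4^{j+1}L(s_j)/n$
\State $a_{j+1}\gets a_j+88\cdot2^{-j/2}\,\Rad_m$
\State For $\omega=(y,y')\in\cZ^{s_j}\times\cZ^{s_j}$ define
\begin{align*}
\mu(\omega)&=\mu_j+4^{-j}(\bar y-\bar y'),\\
\cG(\omega)&=\{x\in\cG:\norm{\bar x-\mu(\omega)}\le a_{j+1}\},\\
u(\omega)&=d_H(D,\cG(\omega))\quad(n\text{ if }\cG(\omega)=\emptyset)
\end{align*}
\State Draw $\omega$ with probability $\propto\nu^{2s_j}(\omega)\,e^{-\epsilon_ju(\omega)/2}$
\State $\mu_{j+1}\gets\mu(\omega)$
\EndFor
\State \Return the first $Y\in\cZ^m$, in a fixed enumeration, for which $\norm{\bar Y-\mu_T}$ is within $\Rad_m$ of its infimum
\end{algorithmic}
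\end{algorithm}

The score measures distance to \emph{imitable} datasets only. This guarantees that the next round can imitate the records it must remove, as well as those it must add.

\begin{proposition}\label{prop:core}
Algorithm~\ref{alg:main} is $\epsilon$-DP for
\[
\epsilon=48\,(K+15\log b+47)/b .
\]
For every $D\in\cG$ and every distribution $Q$, its output satisfies
\[
\E\norm{\bar Y-Q}\le2\norm{\bar D-Q}+614\,\Rad_m .
\]
\end{proposition}

\paragraph*{Related work}
Each round is an exponential mechanism \cite{MT} with an inverse sensitivity score \cite{AD}, of the kind used to derive privacy from robustness \cite{HKMN}. Sparsification by sampling is Maurey's method \cite{Pisier}, which also underlies \cite{BLR}. Fitzsimons \cite{Fitz} applies it to differences of nearby datasets in order to analyze multiplicative weights transcripts, using the smoothness of a softmax over finitely many queries. We release the sparsified differences themselves, which requires no smoothness. Multiscale query release also appears in \cite{BBNS}, where the scales come from nets of the domain. The proof of Lemma~\ref{lem:imitate} combines the sample compression argument of \cite{LW} with repeated halving, in the spirit of the fragmentation arguments of \cite{PP}.

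\section{From Synthetic Data to Robust Learning}
\label{sec:learning}

Let $c(z,\theta)$ be a bounded loss for models $\theta\in\Theta$, and take $\cF=\{c(\cdot,\theta):\theta\in\Theta\}$. The excess risk of $\theta$ is $\E_Pc(Z,\theta)-\inf_{\theta'}\E_Pc(Z,\theta')$. Minimizing the loss on the synthetic dataset gives the following.

\begin{corollary}\label{cor:learn}
For every bounded loss on a countable domain, and all $\nu$, $K\ge0$, $k\ge1$ and $n\ge1$, there is a $k$-robust learner using $n$ records whose expected excess risk is at most
\[
C'\sqrt{1+K/k}\;\Rad_n
\]
whenever $\Ren(P\|\nu)\le K$. If $n\ge2m(1+K/k)$, there is also one with expected excess risk at most $C'\Rad_m$. Here $C'$ is an absolute constant.
\end{corollary}

For example, take depth-$q$ ReLU networks whose layers have Frobenius norms with product at most $W$, with inputs in the unit ball and a $1$-Lipschitz loss with values in $[0,1]$. Then $\Rad_n=O((1+W\sqrt q)/\sqrt n)$ \cite{GRS}. When $K=O(k)$, a $k$-robust learner attains this rate, however many parameters the network has.

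For synthetic data, the benchmark cannot be improved for any class. Let $V_n(\cF)$ be the infimum of $\sup_P\E\norm{\hat P-P}$ over all procedures, private or not, that turn $n$ independent records from $P$ into a distribution $\hat P$.

\begin{corollary}\label{cor:minimax}
For every bounded class $\cF$ on a finite domain and every $k\ge1$, some $k$-robust mechanism using $n$ records outputs a dataset $Y$ with
\[
\sup_P\E\norm{\bar Y-P}\le C''\sqrt{1+\frac{\log|\cZ|}{k}}\;V_n(\cF),
\]
where $C''$ is an absolute constant.
\end{corollary}

Thus, if records have $d$ bits and the baseline is at most $2^{-\beta d}$, robustness costs a factor $O(\beta^{-1/2})$ in error. This needs no public model, and the factor does not depend on $d$, $n$ or $\cF$.

\section{When Robustness Is Not Free}
\label{sec:limits}

\subsection{Populations Far from the Public Distribution}

The ratio $K/k$ is not an artifact of going through DP. The next bound applies to all $k$-robust learners.

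\begin{theorem}\label{thm:lower}
Let $K,B$ be positive integers and let $k\ge1$ satisfy $H:=\min\{K/k,\,e^{k/2}\}\ge208$. There are a finite domain, a distribution $\nu$ and a loss class with $\Rad_s\le s^{-1/2}$ for all $s$, such that the following holds. Every $k$-robust learner whose expected excess risk is at most $1/(4\sqrt B)$ for all $P$ with $\Ren(P\|\nu)\le K$ uses
\[
n\ge B\sqrt H/15
\]
records.
\end{theorem}

Empirical risk minimization reaches the same accuracy with $O(B)$ records. So, as $k\to\infty$, a constant-factor guarantee as in Corollary~\ref{cor:learn} holds for all classes if and only if $K=O(k)$.

The proof is a standard fingerprinting argument \cite{DSSUV,Attias}, run over a list of $e^k$ candidates. Levi and Dagan \cite{LeviDagan} also turn tracing into reconstruction for convex learning. We include the argument for its dependence on $K/k$.

\subsection{Learning Without Uniform Convergence}

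One might hope to make \emph{every} learner robust with $O(1+K/k)$ times more data. This is impossible.

\begin{theorem}\label{thm:nouc}
Let $n\ge1$ and $2\log(2n)\le k\le2^n$. There are a finite binary classification problem, a distribution $\nu$ and a family $\mathcal P$ of populations with $\Ren(P\|\nu)\le K=O(n)$, such that:
\begin{enumerate}
\item[(a)] Some learner using four records has expected error at most $1/16$ on every $P\in\mathcal P$.
\item[(b)] No $k$-robust learner using $n$ records has expected error at most $1/10$ on every $P\in\mathcal P$.
\end{enumerate}
Moreover, for every learner with the sample size and accuracy in (b), there are $P\in\mathcal P$ and an attack that outputs, with probability at least $2/5$, a training record of $P$-probability at most $e^{-k}$. The attack uses only $P$ and the classifier's predictions, and is not required to be efficient.
\end{theorem}

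The construction borrows from traitor tracing \cite{BN,DNRRV}. Some records act as keys, any one key solves the task, and any accurate classifier betrays a key.

At constant accuracy, this linear dependence on $K$ is the worst possible. Suppose a learner for a loss in $[0,1]$ has excess risk at most $\alpha$ with probability $1/2$ on $m$ records from $P$. By Cauchy--Schwarz, it has the same excess risk on $P$ with probability at least $e^{-mK}/4$ when trained on records from $\nu$. A public random list of $O(e^{mK})$ models therefore contains a good one with probability $0.99$. Private selection from this list gives excess risk $O(\alpha)$ with constant probability from $O((1+mK)/\alpha^2)$ records at $\epsilon=1$, as in \cite{KLNRS,BNS}. On the problem of Theorem~\ref{thm:nouc}, preventing reconstruction thus takes as many records as $1$-DP does, up to a constant.

\subsection{Are These Guarantees Usable in Practice?}

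Our results concern what is statistically possible. Algorithm~\ref{alg:main} searches over datasets, and its constants are large. An efficient version for all classes is unlikely, since one-way functions rule out polynomial-time private synthetic data even for simple classes \cite{UV}. The benchmark is worst-case uniform convergence, so faster rates that hold for particular populations are not covered. Finally, $k$-robustness with large $k$ does not hide membership, or any attribute that is already easy to guess.

\section{Conclusions}

For every bounded class on a countable domain, a privacy budget of order $1+K$ suffices to match the non-private uniform convergence rate on populations within R\'enyi divergence $K$ of a public distribution. Preventing reconstruction therefore costs only a constant factor when the adversary's uncertainty $k$ about a record is at least of order $K$. Our lower bounds show that a general guarantee needs both this condition and some restriction on the learner.

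Two questions remain. The first is whether the worst-case overhead for $K\gg k$ grows like $\sqrt{K/k}$, like $K/k$, or in between. The second is which classes admit an efficient implementation of the correction rounds.

\appendix[Proofs]

We will use twice the elementary bound
\begin{equation}\label{eq:sum}
\sum_{h=1}^n\Big(\frac{en}{h}\Big)^{-h}\le\frac1n\sum_{h\ge1}he^{-h}\le\frac1n .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Let $t=\lfloor m/s\rfloor\ge m/(2s)$. Given $x\in\cZ^s$, repeat each entry $t$ times and pad the result to length $m$. By Jensen's inequality, dropping the padding does not increase the expected norm of the signed sum. The coefficient of the $i$th entry is then a sum of $t$ signs. It has the law of $\sigma_iA_i$, where $A_i\ge0$ is independent of $\sigma_i$, and $\E A_i\ge\sqrt{t/2}$ by Khintchine's inequality \cite{Szarek}. Applying Jensen's inequality to the $A_i$ and taking the supremum over $x$ gives
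\[
m\Rad_m\ge\sqrt{t/2}\;s\Rad_s\ge\tfrac12\sqrt{ms}\;\Rad_s .
\]
The second claim follows from $\norm{Q}\le\Rad_1$.

(b) This is the usual symmetrization inequality.

(c) This is Hoeffding's comparison \cite{Hoeffding}; we give the argument. Let $i_1,\dots,i_s$ list $S$ in random order. Independently, draw $s$ uniform positions of $x$ with replacement and number their distinct values in order of first appearance. Let $\tau(l)$ be the number given to the $l$th draw. Then the positions $i_{\tau(l)}$ are independent and uniform. Given $S$, each of them is uniform on $S$. The empirical distribution of the records $x_{i_{\tau(l)}}$ thus has conditional mean $\bar x_S$. Now apply Jensen's inequality, and (b) with $Q=\bar x$.
\end{proof}

By (a) and (c), if $s\le m$ and $x$ has length at least $s$, then
\begin{equation}\label{eq:sparse}
\norm{\bar x_S-\bar x}\le2\Lambda/\sqrt s\quad\text{for some $S$ with }|S|=s .
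\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:imitate}]
For a power of two $h\le m/2$, put $t_h=h(K+6\log(en/h))$. For a set $J$ of $h$ positions define
\[
\mathcal B_J=\{y\in\cZ^h:\norm{\bar y-\bar D_J}\le4\Lambda/\sqrt h\}.
\]
Call a pair $(I,J)$ of disjoint sets of size $h$ \emph{bad} if $D_I\in\mathcal B_J$ and $\nu^h(\mathcal B_J)<e^{-t_h}$.

Condition on $D_J$. This fixes $\mathcal B_J$, while $D_I$ still has law $P^h$. By Cauchy--Schwarz,
\[
P^h(\mathcal B_J)\le\sqrt{e^{hK}\,\nu^h(\mathcal B_J)} .
\]
So each pair is bad with probability at most $(en/h)^{-3h}$. There are at most $\binom nh^2\le(en/h)^{2h}$ pairs of size $h$. By \eqref{eq:sum}, with probability at least $1-1/n$ no pair is bad. We show that $D\in\cG$ in this case.

Let $|S|=s\le m$ be a power of two. If $s\ge2$, put $h=s/2$. By \eqref{eq:sparse} there is $J\subset S$ of size $h$ with $\norm{\bar D_J-\bar D_S}\le2\Lambda/\sqrt h$. For $I=S\setminus J$ we have
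\[
\bar D_I-\bar D_J=2(\bar D_S-\bar D_J),
\]
so $D_I\in\mathcal B_J$. As the pair is not bad, $\nu^h(\mathcal B_J)\ge e^{-t_h}$. The triangle inequality now gives
\begin{equation}\label{eq:block}
\nu^h\{y:h\norm{\bar y-\bar D_I}\le8\Lambda\sqrt h\}\ge e^{-t_h}.
\end{equation}
Repeat with $J$ in place of $S$. This partitions $S$ into blocks of sizes $s/2,s/4,\dots,1$, each satisfying \eqref{eq:block}, and one leftover position. If $s=1$ there is only the leftover position.

Draw $y\sim\nu^s$ and split it in the same way. The blocks are independent, so all the events in \eqref{eq:block} hold together with probability at least $\exp(-\sum_ht_h)$, where
\begin{align*}
\sum_ht_h&\le\sum_{i\ge1}\frac{s}{2^i}\Big(K+6\log\frac{en}{s}+6i\log2\Big)\\
&=s\Big(K+6\log\frac{en}s+12\log2\Big)\le L(s).
\end{align*}
The leftover position contributes at most $2\Lambda$ to $s\norm{\bar y-\bar D_S}$. On these events, therefore,
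\[
s\norm{\bar y-\bar D_S}\le8\Lambda\,\frac{\sqrt s-1}{\sqrt2-1}+2\Lambda\le20\Lambda\sqrt s .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
\emph{Privacy.} Given the earlier draws, the sets $\cG(\omega)$ do not depend on $D$. Replacing one record therefore changes each $u(\omega)$ by at most one. Each weight, and also their sum, changes by a factor of at most $e^{\epsilon_j/2}$, so round $j$ is $\epsilon_j$-DP. This holds whether or not $D$ is imitable. Since $n/s_j=8^jb$,
\[
\epsilon_j=\frac{24}{b}\,2^{-j}\big(K+15+15\log b+15j\log8\big).
\]
We have $\sum_{j\ge0}2^{-j}=\sum_{j\ge0}j2^{-j}=2$ and $15+15\log8<47$. The claim follows by composition and post-processing.

\emph{Accuracy.} Let $D\in\cG$. Let $E_j$ be the event that some $x\in\cG$ satisfies
\[
d_H(D,x)\le4^{-j}n
\quad\text{and}\quad
\norm{\bar x-\mu_j}\le a_j .
\]
The event $E_0$ always holds. Fix a history in which $E_j$ holds, with witness $x$. Choose a set $I$ of exactly $4^{-j}n$ positions that contains all positions where $D$ and $x$ differ. Then
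\[
\bar D=\bar x+4^{-j}(\bar D_I-\bar x_I).
\]
The number $s_j=2^{4T-3j}$ is a power of two and is at most $\min\{m,|I|\}$. By \eqref{eq:sparse} there are $S,S'\subseteq I$ of size $s_j$ such that both $\norm{\bar D_S-\bar D_I}$ and $\norm{\bar x_{S'}-\bar x_I}$ are at most $2\Lambda/\sqrt{s_j}$.

Both $D$ and $x$ are imitable. Applying Definition~\ref{def:good} to $D_S$ and $x_{S'}$, we see that the pairs $\omega=(y,y')$ with
\[
\max\{\norm{\bar y-\bar D_I},\norm{\bar y'-\bar x_I}\}\le22\Lambda/\sqrt{s_j}
\]
have $\nu^{2s_j}$-measure at least $e^{-2L(s_j)}$. Every such pair satisfies
\[
\norm{\mu(\omega)-\bar D}\le a_j+\frac{44\Lambda\,4^{-j}}{\sqrt{s_j}}=a_{j+1},
\]
so $D\in\cG(\omega)$ and $u(\omega)=0$. The sum of the weights in round $j$ is thus at least $e^{-2L(s_j)}$.

By the choice of $\epsilon_j$, the pairs with $u(\omega)>4^{-j-1}n$ have total weight at most $e^{-3L(s_j)}$. If any other pair is drawn, then $E_{j+1}$ holds. Hence $E_{j+1}$ fails with conditional probability at most $e^{-L(s_j)}\le(en/s_j)^{-s_j}$. The $s_j$ are distinct, so \eqref{eq:sum} gives $\Pr[E_T]\ge1-1/n$.

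On $E_T$, the witness differs from $D$ in a fraction at most $4^{-T}=m^{-1/2}$ of the positions. Therefore
\[
\norm{\mu_T-\bar D}\le a_T+\frac{2\Lambda}{\sqrt m}
\le\Big(\frac{88}{1-2^{-1/2}}+4\Big)\Rad_m ,
\]
which is at most $305\,\Rad_m$. By Lemma~\ref{lem:basic}(b), some $y\in\cZ^m$ has $\norm{\bar y-Q}\le2\Rad_m$. So $\norm{\bar Y-\mu_T}\le\norm{\mu_T-Q}+3\Rad_m$, and on $E_T$,
\begin{align*}
\norm{\bar Y-Q}&\le2\norm{\mu_T-Q}+3\Rad_m\\
&\le2\norm{\bar D-Q}+613\,\Rad_m .
\end{align*}
Outside $E_T$ the error is at most $2\Lambda$. As $n\ge m\ge16$, this adds at most $2\Lambda/n\le\Rad_m$ to the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_0=4\cdot10^4$. If $m<16C_0$, output a fixed record. By Lemma~\ref{lem:basic}(a) the error is at most $4\sqrt m\,\Rad_m=O(\Rad_m)$.

Otherwise let $m'$ be the largest power of $16$ not exceeding $m/C_0$, and put
\[
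\epsilon'=\max\{\epsilon,1\},\quad
b=\Big\lceil\frac{10^4(1+K)}{\epsilon'}\Big\rceil,\quad
n'=bm'.
\]
We have $b\le2\cdot10^4\max\{1,(1+K)/\epsilon'\}$. The hypothesis on $m$ then gives $n'\le n\min\{1,\epsilon\}/2$. The mechanism draws an ordered sample $D'$ of $n'$ records from $D$, uniformly without replacement, and runs Algorithm~\ref{alg:main} on $D'$ with parameters $m'$ and $n'$.

Since $\log b\le10+K$, Proposition~\ref{prop:core} bounds the privacy parameter of Algorithm~\ref{alg:main} by $(768K+9456)/b\le\epsilon'$. This settles privacy for $\epsilon\ge1$. For $\epsilon<1$ we use amplification by subsampling \cite{BBG}: a $1$-DP mechanism run on a fraction $p$ of the records, sampled without replacement, is $\log(1+(e-1)p)$-DP. Here $p\le\epsilon/2$, so the result is $\epsilon$-DP.

For (a), $D'$ has law $P^{n'}$. Splitting it into $b$ blocks of size $m'$ and using Lemma~\ref{lem:basic}(b) gives $\E\norm{\bar D'-P}\le2\Rad_{m'}$. By Lemma~\ref{lem:imitate}, the event $D'\notin\cG$ contributes at most $4\sqrt{m'}\,\Rad_{m'}/n'\le\Rad_{m'}$ to the expected error. Proposition~\ref{prop:core} with $Q=P$ yields $\E\norm{\bar Y-P}\le619\,\Rad_{m'}$.

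For (b), every dataset is imitable, because the single tuple $y=x_S$ has probability $e^{-sK}$. Lemma~\ref{lem:basic}(c), applied to the same blocks, gives $\E\norm{\bar D'-\bar D}\le2\Rad_{m'}$. Proposition~\ref{prop:core} with $Q=\bar D$ yields the same bound.

Finally $m'>m/(16C_0)$, so $\Rad_{m'}\le8\sqrt{C_0}\,\Rad_m$ by Lemma~\ref{lem:basic}(a).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:learn}]
Take $\epsilon=k/2$, so that the mechanism and all its post-processings are $k$-robust by \eqref{eq:dp2rero}. Put $t=2(1+K/k)$, which is at least $\max\{1,(1+K)/\epsilon\}$. Theorem~\ref{thm:main} applies to every $m\le n/t$.

If $n\ge t$, choose $m=\lfloor n/t\rfloor$. Then $\Rad_m\le2\sqrt{2t}\,\Rad_n$ by Lemma~\ref{lem:basic}(a). If $n<t$, a fixed output has error at most $4\sqrt n\,\Rad_n\le4\sqrt t\,\Rad_n$. In both cases
\begin{equation}\label{eq:robustsynth}
\E\norm{\bar Y-P}=O\big(\sqrt{1+K/k}\;\Rad_n\big).
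\end{equation}
A model that minimizes the average loss on $Y$ to within $\xi$ has excess risk at most $2\norm{\bar Y-P}+\xi$. Taking $\xi=\Rad_n$ gives the first claim. Using Theorem~\ref{thm:main} directly, with $\xi=\Rad_m$, gives the second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Adding constants to the functions in $\cF$ does not change distances between distributions. So we may assume that they all vanish at some point $z_0$. By \eqref{eq:robustsynth} with $K=\log|\cZ|$, it suffices to show that $V_n(\cF)\ge\Rad_n/12$.

Fix $z_1,\dots,z_{2n}$ and draw uniform signs $\sigma$. Let $P_\sigma$ pick a uniform $i\in[2n]$ and output $z_i$ if $\sigma_i=1$, and $z_0$ otherwise. Then
\[
P_\sigma(f)=\frac1{4n}\sum_i(1+\sigma_i)f(z_i).
\]
Reveal to the estimator the $n$ sampled indices and their signs. Let $U$ be the set of unsampled indices. The signs in $U$ remain uniform, and $\E\norm{\mu+X}\ge\E\norm X$ for fixed $\mu$ and symmetric $X$. Hence
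\[
\E\norm{\hat P-P_\sigma}\ge\frac1{4n}\E\Big\|\sum_{i\in U}\sigma_i\delta_{z_i}\Big\|.
\]
The set $U$ is independent of $\sigma$ and contains each index with the same probability, which is at least $1/2$. Applying Jensen's inequality to $U$ and taking the supremum over the $z_i$ gives $V_n(\cF)\ge\Rad_{2n}/4$. By Lemma~\ref{lem:basic}(a), this is at least $\Rad_n/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N=\lceil e^k\rceil$, let $\cZ=[B]\times\{\pm1\}^K\times[N]$, and let $\nu$ be uniform. Models are points $\theta=(\theta_1,\dots,\theta_B)$ in the Euclidean unit ball of $(\mathbb R^K)^B$. The loss is
\[
c((g,v,j),\theta)=-\ip{\theta_g}{v}/\sqrt K .
\]
This is an inner product of $\theta$ with a unit vector, so $\Rad_s\le s^{-1/2}$.

For $p\in([-1,1]^K)^B$, let $P_p$ choose $g$ and $j$ uniformly and independently, and then choose $v$ with independent coordinates and mean $p_g$. We have $P_p\le2^K\nu$, so $\Ren(P_p\|\nu)\le K$. The excess risk of $\theta$ is $(\norm p_2-\ip\theta p)/(B\sqrt K)$.

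Draw $p$ uniformly and run the learner on records $(g_i,v_i,j_i)$ from $P_p$. Since $\E\norm p_2\ge\E\norm p_1/\sqrt{BK}=\sqrt{BK}/2$, accuracy implies $\E\ip\theta p\ge\sqrt{BK}/4$.

\emph{The output is correlated with the sample.} Condition on $g_1,\dots,g_n$. For a coordinate $(g,l)$, the function $\psi(p)=\E[\theta_{gl}\mid p]$ is a polynomial. Differentiating the likelihood gives
\[
(1-p_{gl}^2)\frac{\partial\psi}{\partial p_{gl}}
=\E\Big[\theta_{gl}\sum_{i:g_i=g}(v_{il}-p_{gl})\,\Big|\,p\Big].
\]
By integration by parts, the left side has mean $2\E[p_{gl}\psi(p)]$. Summing over coordinates and removing the conditioning,
\begin{equation}\label{eq:finger}
\E\sum_i\ip{\theta_{g_i}}{v_i-p_{g_i}}=2\,\E\ip\theta p\ge\sqrt{BK}/2 .
\end{equation}

\emph{Robustness limits the correlation.} Put $w=\sqrt{2\log(2N)}$ and $\gamma=e^{-k/2}$. Fix $i$, and condition on $p$, on $g_i$ and on the other records. Say that a vector $v$ is \emph{flagged} if
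\[
\ip{\theta_{g_i}}{v-p_{g_i}}>w\norm{\theta_{g_i}}_2 .
\]
Draw independent vectors $v^{(1)},\dots,v^{(N)}$ from the conditional law of $v_i$. Let $\pi$ be uniform on the $N$ distinct records $(g_i,v^{(j)},j)$. Its baseline for exact reconstruction is $1/N\le e^{-k}$. Draw record $i$ from $\pi$, and consider the attack that outputs a flagged member of the list if there is one. For each list, it succeeds with probability at most $\gamma$.

Averaged over the list, record $i$ has its original law, and the other $N-1$ vectors are independent of it and of $\theta$. By Hoeffding's inequality, each of them is flagged with conditional probability at most $e^{-w^2/2}=1/(2N)$. So if $v_i$ is flagged, the attack succeeds with conditional probability at least $1/2$. It follows that
\[
\Pr[v_i\text{ is flagged}\mid g_1,\dots,g_n]\le2\gamma .
\]

Let $n_g$ count the records in group $g$, and let $f_g\le n_g$ count the flagged ones. Since $\norm{v_i-p_{g_i}}_2\le2\sqrt K$, the sum in \eqref{eq:finger} is at most $\sum_g\norm{\theta_g}_2(wn_g+2\sqrt Kf_g)$. By Cauchy--Schwarz this is at most
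\[
w\Big(\sum_gn_g^2\Big)^{1/2}+2\sqrt K\Big(\sum_gn_gf_g\Big)^{1/2}.
\]
With $t=n/B$ we have $\E\sum_gn_g^2\le B(t+t^2)$ and $\E\sum_gn_gf_g\le2\gamma B(t+t^2)$. Jensen's inequality and \eqref{eq:finger} give
\[
K/4\le(2w^2+16\gamma K)(t+t^2).
\]
As $w^2\le5k$, we obtain $t+t^2\ge H/104\ge2$. Hence $t\ge1$, so $t^2\ge H/208$ and $t\ge\sqrt H/15$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nouc}]
\emph{Construction.} Put $N=\lceil e^k\rceil$, $t=8n$, $q=4n+14$ and $\lambda=2^{-n-3}$. Let $\mathcal I=[N]\times\{0,1\}^q$ be a set of \emph{identifiers}. Let $U$ be a set of size $\lceil8\lambda^{-4}(2n\log|\mathcal I|+1)\rceil$, so that $\log|U|=O(n)$.

Choose functions $\chi_a:U\to\{\pm1\}$ for $a\in\mathcal I$, and write $\chi_A=\prod_{a\in A}\chi_a$. We require that, for uniform $u\in U$,
\begin{equation}\label{eq:bias}
|\E_u\chi_A(u)|\le\lambda^2/2\quad\text{whenever }1\le|A|\le2n .
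\end{equation}
Random functions violate this with probability at most $2|\mathcal I|^{2n}e^{-|U|\lambda^4/8}<1$, so a valid choice exists.

Inputs are of two kinds. A \emph{key} is a pair $(a,\varphi)\in\mathcal I\times\{\pm1\}^t$ and always has label $+1$. A \emph{query} is a pair $(s,u)\in[t]\times U$. A classifier maps inputs to $\{\pm1\}$.

A population is specified by a secret, which consists of strings $w_1,\dots,w_N\in\{0,1\}^q$ and pairs $(u_s,y_s)\in U\times\{\pm1\}$ for $s\in[t]$. The identifiers $(j,w_j)$ are called \emph{valid}. With probability $1/2$, a record is the key with a uniform valid identifier $a$ and $\varphi_s=y_s\chi_a(u_s)$ for all $s$. Otherwise it is the query $(s,u_s)$ with label $y_s$, for a uniform $s$.

Let $\nu$ be the equal mixture of the uniform distributions on keys and on labeled queries. Then $P/\nu\le\max\{2^{q+t},2|U|\}$, so $\Ren(P\|\nu)=O(n)$.

\emph{Part (a).} Given one key $(a,\varphi)$ from $P$, predict $+1$ on keys and $\varphi_s\chi_a(u)$ on the query $(s,u)$. This classifier has no error. Four records contain a key with probability $15/16$.

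\emph{The attack.} For a classifier $h$ put $\hat h_s(A)=\E_u[h(s,u)\chi_A(u)]$. Call $A$ \emph{heavy for $s$} if $1\le|A|\le n$ and $|\hat h_s(A)|\ge\lambda$. Suppose $r$ sets are heavy for $s$. Correlating $h(s,\cdot)$ with their suitably signed sum and using \eqref{eq:bias} gives
\[
(r\lambda)^2\le r+r^2\lambda^2/2,
\]
so $r\le2/\lambda^2$. Let $\mathcal L$ be the union of all heavy sets over all $s$. Then $|\mathcal L|\le2tn/\lambda^2\le2^{q-4}$. The attack computes $\mathcal L$ from the predictions of $h$. If $\mathcal L$ contains a valid identifier, it outputs the corresponding record of $P$.

\emph{Analysis.} Draw the secret uniformly. Condition on the sample and the learner's randomness, which fixes $h$ and $\mathcal L$. The secret is then uniform among those consistent with the sample. Let $S$ be the set of sampled identifiers. An identifier outside $S$ is valid with probability at most $2^{-q}$. So $\mathcal L\setminus S$ contains a valid identifier with probability at most $1/16$.

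Suppose that $\mathcal L\cap S=\emptyset$, and let $s$ be an index whose query was not sampled. Write $\varphi^a$ for the sign vector of the sampled key with identifier $a$. The conditional law of $(u_s,y_s)$ is proportional to $\prod_{a\in S}(1+y\varphi^a_s\chi_a(u))$. Expanding the product and averaging over $y$ gives
\[
|\E[y_sh(s,u_s)]|\le
\frac{\sum_{A\subseteq S,\ |A|\text{ odd}}|\hat h_s(A)|}{1-2^n\lambda^2/2}.
\]
No subset of $S$ is heavy, so the numerator is at most $2^{n-1}\lambda=1/16$. The denominator is at least $1/2$. Hence $h$ errs on this query with conditional probability at least $7/16$.

At least $7/8$ of the indices are unsampled. So when $\mathcal L\cap S=\emptyset$, the conditional expected error is at least $\frac12\cdot\frac78\cdot\frac7{16}=\frac{49}{256}$. If the learner's expected error is at most $1/10$, then $\Pr[\mathcal L\cap S=\emptyset]\le256/490$. The attack therefore outputs a sampled key with probability at least
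\[
1-\frac{256}{490}-\frac1{16}>\frac25 .
\]
Fix a secret for which this holds. Each of its keys has $P$-probability $1/(2N)\le e^{-k}$, which proves the last assertion of the theorem.

\emph{Part (b).} For some position $i$, the probability that record $i$ is a key and is output by the attack is at least $2/(5n)$. Conditionally on its being a key, the probability is at least $4/(5n)$, and this remains true for some fixed value of the other records. Let $\pi$ be uniform on the $N$ keys of $P$. Its baseline for exact reconstruction is at most $e^{-k}$. Since $4/(5n)>1/(2n)\ge e^{-k/2}$, the learner is not $k$-robust.
\end{proof}

\end{document}
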